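\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sep}{sep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Recovery of Random Deep Binary Networks\\ under Unknown Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression with a fully connected deep network whose weights and activations are all $\pm1$. We prove that when the weights are random, every one of them can be recovered exactly, in polynomial time, from noisy random examples. The width may be any polynomial in the input dimension, and the depth any constant multiple of its logarithm. The input distribution is unknown. We require only that two independent inputs are nearly orthogonal and that the input bits carry an inverse-polynomial amount of noise. The algorithm reweights the sample until the last known layer looks uniformly distributed, and then reads the next layer from a tensor of Fourier coefficients. The range of depths is optimal for statistical query algorithms.
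\end{abstract}

\section{Introduction}
Binary unknowns arise in multiuser detection \cite{verdu} and in neural networks built for small devices \cite{bnn}. Fitting them to data is a combinatorial problem. Chiprut, Globerson and Wiesel \cite{cgw} analyzed a maximin method for linear regression with binary weights. Their method became unstable on deep networks, and they asked whether this reflects a fundamental barrier or a need for better algorithms. We address the underlying computational question for random networks with binary weights and activations.

The linear case is by now well understood. For a square Gaussian design, exact recovery is possible in polynomial time at the maximum likelihood threshold \cite{papa}. Guarantees also exist for one hidden layer, through tensor methods \cite{jsa} and, in a binary model, through the straight-through estimator \cite{jxy}.

Much less is known about deeper networks. The algorithm of \cite{ckm} is exponential in the number of neurons. Other results concern sparse or hierarchical models \cite{abgm,daniely,ren}, or let the learner choose the inputs \cite{ffkr,tang}. In particular, Fiedler et al.\ \cite{ffkr} showed that the Hessians of a smooth network expose products of its weight matrices, although their passage from these products to the weights is heuristic. Learning ReLU networks of depth three is hard, under cryptographic assumptions, even with Gaussian inputs and perturbed weights. This led Daniely, Srebro and Vardi \cite{dsv1} to ask about random networks. Their approximation scheme \cite{dsv2} is the closest positive result. For constant depth, Lipschitz activations and any input distribution on the sphere, it predicts to accuracy $\epsilon$ in time $(\text{size})^{\mathrm{poly}(1/\epsilon)}$, but it does not find the weights. On the negative side, random sign networks with Gaussian weights and superlogarithmic depth are hard for statistical queries \cite{dgkr,aak}.

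Two obstacles stand in the way of a layer-by-layer method. First, sign activations amplify errors: a fraction $\epsilon$ of wrong bits in one layer produces about $\sqrt\epsilon$ in the next \cite{dgkr}. We therefore need each layer exactly, including the neurons whose linear effect on the output is nearly zero. Second, the bits of a hidden layer are dependent, so methods designed for Gaussian or product inputs do not apply to them.

We overcome both obstacles, and prove the following.
\begin{itemize}
\item Random binary networks of any polynomial width and any logarithmic depth can be recovered exactly in polynomial time, under a broad class of unknown input distributions.
\item Beyond logarithmic depth, polynomially many statistical queries do not suffice.
\end{itemize}
The first statement is the main contribution. The second transfers the conclusion of \cite{dgkr} to our model.

Section \ref{sec:main} gives the model and the main theorem. Sections \ref{sec:rew} and \ref{sec:layer} describe the two parts of the algorithm, and Section \ref{sec:sq} gives the lower bound. All proofs are in the Appendix.

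We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $x\in\{\pm1\}^D$ we put $x^S=\prod_{i\in S}x_i$. Fourier coefficients $\hat f(S)$ always refer to the uniform distribution on the cube.

\section{Deep regression with binary constraints}\label{sec:main}
Fix a constant $B\ge3$. The network has $n_0=d$ inputs and $L$ hidden layers of width $n_1=\dots=n_L=N$, where $d$ and $N$ are odd. With $n=\min(d,N)$, we assume
\begin{equation}\label{sizes}
\max(d,N)\le n^B,\qquad 1\le L\le B\log n .
\end{equation}
For $x\in\{\pm1\}^d$ define
\begin{equation}
h_0=x,\qquad h_\ell=\sign(W_\ell h_{\ell-1}),\qquad f(x)=w_{\rm out}^Th_L/\sqrt N .
\end{equation}
All entries of $W_1,\dots,W_L,w_{\rm out}$ are independent uniform signs. We observe $m$ pairs $(x_s,y_s)$ with $y_s=f(x_s)+e_s$. The inputs are drawn independently from a distribution $\cP$ that does not depend on the weights. Given the weights and the inputs, the errors $e_s$ are independent and centered, with variance at most $n^B$.

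\begin{definition}[Regular inputs]
The distribution $\cP$ is $(B,C)$-regular if:
\begin{itemize}
\item[(R1)] independent $x,x'\sim\cP$ satisfy $\Pr(|x^Tx'|>n^{-1/B}d)\le n^{-C}$;
\item[(R2)] $\cP(x)\le n^B\cP(x')$ whenever $x$ and $x'$ differ in one bit.
\end{itemize}
\end{definition}

Every distribution satisfies (R2) once its bits are flipped independently with probability $n^{-B}$. By Hoeffding's inequality, such flips preserve (R1) up to factors of two. Thus the inputs may come from any source of nearly orthogonal vectors, with arbitrary dependence among the bits, observed through a very weak noise. Some condition like (R2) is needed, since if two input bits always agree then only the sum of their weights matters.

Permuting the neurons of a hidden layer, or negating all weights into and out of a neuron, does not change $f$. By \emph{exact recovery} we mean recovery of all weights up to these symmetries. Running times count arithmetic operations, and all steps tolerate inverse-polynomial numerical errors.

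\begin{theorem}[Exact recovery]\label{thm:main}
For every $B$ there are a constant $C$ and a randomized algorithm, running in time polynomial in $n$, with the following property. Assume (\ref{sizes}) and let $\cP$ be $(B,C)$-regular. Given $d,N,L$ and $m=n^C$ examples, the algorithm recovers the network exactly with probability $1-O(\log n/n)$ over the weights, the examples and its own randomness.
\end{theorem}

\begin{corollary}
With the same probability, the returned network agrees with $f$ on all $2^d$ inputs. If the labels are noiseless, it is a global minimizer of the squared training loss over all binary weights.
\end{corollary}

\section{Reweighting the data}\label{sec:rew}
Suppose the first $\ell\ge0$ layers are known, and write $f=f_\ell(h_\ell)$. The function $f_\ell$ is again a random network. We want its Fourier coefficients, but we see it only at the points $h_{\ell,s}=h_\ell(x_s)$, which are not uniform. We therefore choose signed weights $\lambda\in\R^m$ that minimize
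\begin{equation}\label{Q}
Q(\lambda)=\sum_{R\subseteq[n_\ell]}\binom{n_\ell}{|R|}^{-1}\Big(\sum_s\lambda_sh_{\ell,s}^R-\bm1_{R=\emptyset}\Big)^2+\|\lambda\|^2 .
\end{equation}
This is a form of kernel mean matching \cite{kmm}. Its kernel is a weighted sum of the elementary symmetric polynomials of the entrywise product $h_{\ell,s}\circ h_{\ell,s'}$, so the minimizer is computable in polynomial time.

\begin{theorem}[Reweighting]\label{thm:rew}
For all $B,A,k$ there is $C$ such that the following holds for large $n$. Assume (\ref{sizes}), let $\cP$ be $(B,C)$-regular and let $m=n^C$. For $0\le\ell\le L$ and $|S|\le3k$, the minimizer of (\ref{Q}) satisfies
\[
\E\Big(\sum_s\lambda_sy_sh_{\ell,s}^S-\hat f_\ell(S)\Big)^2\le n^{-A}.
\]
\end{theorem}

Ordinary importance sampling cannot give this, because the law of $h_\ell$ may be almost singular with respect to the uniform law. The proof instead simulates the resampling of a bounded number of bits, and extrapolates, in the manner of Richardson, to the resampling of all of them.

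\section{Recovering one layer}\label{sec:layer}
Let $k$ be the least odd integer with $k\ge B+2$, so that $d^{k-1}\ge Nn$. Let $T$ be the symmetric tensor of order $3k$ whose entries are $\hat f(\{a_1,\dots,a_{3k}\})$ at distinct indices and zero elsewhere.

\begin{theorem}[First layer]\label{thm:layer}
Assume (\ref{sizes}) and let $n$ be large. With probability at least $1-1/n$ over the weights, the following holds. Given any tensor within Frobenius distance $n^{-3B}$ of $T$, the polynomial-time procedure below returns exactly the rows of $W_1$, up to order and sign, with probability at least $1-1/n$.
\end{theorem}

Let $\sigma_D=\E|z_1+\dots+z_D|/\sqrt D$ for uniform signs $z_i$, and let $\Lambda=\prod_{\ell<L}\sigma_{n_\ell}$. Symmetrize the given tensor, multiply it by $\sqrt N/\Lambda$, and split its indices into three groups of $k$. This gives a symmetric trilinear form $H$ on $\R^{d^k}$. Write $H(z)$ for the matrix $H(z,\cdot,\cdot)$, and $H_\alpha$ for its value at the $\alpha$th basis vector. For a symmetric matrix $M$, define an operator on matrices by
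\[
\cK_M(Y)=\sum_{\alpha,\alpha'}M_{\alpha\alpha'}H_\alpha YH_{\alpha'} .
\]
For $z\in\R^{d^k}$, let $z[a]$ be the slice with first index $a$. Put $\tau=\lceil20Bk\rceil+40$, repeat the following steps $n^{2\tau+1}$ times, and return the distinct outputs.
\begin{enumerate}
\item Draw standard Gaussian vectors $g_1,\dots,g_\tau$ and uniform $\theta_1,\dots,\theta_\tau\in[0,1]$, and form
\[
F=\prod_{t=1}^\tau\Big(I+n^{0.2}\big(\cK_{H(g_t)}-\theta_tI\big)^2\Big)^{-1}.
\]
View the top left singular vector of $F$ as a square matrix, and let $z$ be the top left singular vector of that matrix.
\item Take $n$ equally spaced unit vectors in the plane of the top two singular vectors of $H(z)$. View each as a $d\times d^{k-1}$ matrix. Its top left singular vector $v$ is a \emph{candidate}.
\item Form the $d\times d^k$ matrix $\Gamma(v)=H(\cdot\otimes v^{\otimes(k-1)},v^{\otimes k},\cdot)$. Accept $v$ if
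\[
\|v^T\Gamma(v)\|\ge n^{-0.01},\qquad\|(I-vv^T)\Gamma(v)\|\le n^{-0.19},\qquad\|v\|_1\ge0.9\sqrt d .
\]
\item For each accepted $v$, put $\zeta=H(v^{\otimes k},v^{\otimes k},\cdot)$ and output the vector $\big(\sign\ip{\zeta[1]}{\zeta[a]}\big)_{a\le d}$.
\end{enumerate}

The tensor contains the rows of every product $W_\ell\cdots W_1$, which play the role of the entangled weights of \cite{ffkr}. Step 3 keeps only the rows with $\ell=1$, and Step 4 makes them exact. The operator $\cK_M$ is adapted from \cite{hsss}, and the random shifts $\theta_t$ are a simple form of spectral averaging \cite{wegner}.

\section{The limit on the depth}\label{sec:sq}
A statistical query is a function $\phi(x,y)\in[-1,1]$, and the answer is its expectation up to a given tolerance.

\begin{theorem}[Superlogarithmic depth]\label{thm:sq}
Let $\max(d,N)\le n^B$ and $L/\log n\to\infty$, with uniform inputs and noiseless labels. For any algorithm that makes $n^{O(1)}$ queries of tolerance $n^{-O(1)}$, there are valid answers under which it recovers $W_1$ with probability $o(1)$.
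\end{theorem}

For uniform inputs, the weights (\ref{Q}) can be replaced by the explicit function $\psi$ of Lemma \ref{lem:psi}, and our algorithm then uses only such queries. In this model, recovery is therefore efficient at every depth $O(\log n)$ and at no depth $\omega(\log n)$.

\section{Discussion}
For random binary networks, neither the binary constraints nor logarithmic depth is a barrier to finding the true weights, and the learner does not need a model of the inputs.

The result has clear limits. The exponent of the polynomial is large and depends on $B$, so the algorithm is not practical. We do not show that the maximin iteration of \cite{cgw}, or any gradient method, converges. The proof also uses the randomness of the weights, the sign activation and the linear output. Natural next questions are classification outputs, more quantization levels, and the smallest sample size that permits efficient recovery.

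\appendix
Throughout, $n$ is large. In the proofs, $C$ denotes constants that may change from line to line and do not depend on $n$. We write $C_*$ for the exponent in (R1).

\section*{The Fourier expansion of the network}
For odd $D$ we have $\sign(\sum_iz_i)=\sum_{|S|\text{ odd}}\mu_{D,|S|}z^S$, where \cite[Theorem 5.19]{od}
\[
\mu_{D,t}=(-1)^{\frac{t-1}2}\binom{(D-1)/2}{(t-1)/2}\binom{D-1}{t-1}^{-1}2^{1-D}\binom{D-1}{(D-1)/2}.
\]
Hence $|\mu_{D,t}|=|\mu_{D,D+1-t}|$, and $D^{t/2}\mu_{D,t}$ has a nonzero limit for each fixed odd $t$. Also $\sqrt D\mu_{D,1}=\sigma_D\to\sqrt{2/\pi}$, so $\Lambda\ge n^{-B}$. Parseval's identity gives $\sum_t\binom Dt\mu_{D,t}^2=1$.

Call the output node the \emph{root}. A \emph{diagram} $G$ is built from the top down. The root picks one child, which forms the set $S_L$. For $\ell=L,\dots,1$, each node of $S_\ell$ picks an odd set of children in layer $\ell-1$, and $S_{\ell-1}$ is the set of nodes picked an odd number of times. Expanding one layer at a time gives
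\begin{equation}\label{expand}
\hat f(S)=\sum_{G:\,S_0=S}\mu(G)W^G .
\end{equation}
Here $W^G$ is the product of the weights on the edges of $G$, and $\mu(G)$ is $N^{-1/2}$ times the product of the majority coefficients. Distinct diagrams give orthonormal monomials. The numbers $\mu(G)^2$ form a probability distribution $\Pr_G$, under which nodes pick their children independently. Therefore the $\hat f(S)$ are orthogonal random variables, and by symmetry
\begin{equation}\label{second}
\E\hat f(S)^2={\Pr}_G(S_0=S)\le\binom d{|S|}^{-1}.
\end{equation}
The same holds for every $f_\ell$.

\section*{Proof for Theorem \ref{thm:rew}}
Put $\rho=n^{-1/B}$. For $D\in\{d,N\}$ and $z\in\{\pm1\}^D$, let $\kappa_t(z)$ be the average of $z^R$ over $|R|=t$. Write $t'=\min(t,D-t)$.

\begin{lemma}\label{lem:kraw}
If $|\sum_iz_i|\le\rho D$, then for each fixed $K\ge1$,
\[
\sum_{t:\,t'\ge K}(t')^{2K}|\kappa_t(z)|\le C\rho^{K/2}.
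\]
\end{lemma}
\begin{proof}
Since $|\kappa_t|=|\kappa_{D-t}|$, assume $t\le D/2$. Pair coordinates of opposite signs, leaving at most $\rho D$ unpaired. The sets $R$ that split a pair cancel in the average, so $|\kappa_t|$ is at most the probability that a random $R$ splits no pair. Reveal a random element of $R$ and then check its partner. The element is unpaired with probability at most $2\rho$, and otherwise its partner lies in $R$ with probability at most $t/D$. This can be repeated at least $t/2$ times, so $|\kappa_t|\le(2\rho+t/D)^{t/2}$. The bound is at most $(3\rho)^{t/2}$ for $t\le\sqrt D$, and at most $0.6^{\sqrt D/2}$ otherwise. Summing proves the claim.
\end{proof}

Call a pair of inputs \emph{good at layer $\ell$} if $|h_\ell^Th'_\ell|\le\rho n_\ell$. For any function $\vartheta$ and a uniform sign vector $w$,
\begin{equation}\label{kernel}
\E_w\,\vartheta(w^Th)\vartheta(w^Th')=\sum_t\mathsf W_t\,\kappa_t(h\circ h'),
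\end{equation}
where $\mathsf W_t$ is the Fourier weight of $\vartheta(\sum_iz_i)$ at level $t$. For $\vartheta=\sign$ we have $\mathsf W_1\le0.65$ and $\mathsf W_D+\mathsf W_{D-2}=O(1/D)$. By Lemma \ref{lem:kraw} with $K=3$, the absolute value of (\ref{kernel}) is then at most $0.7\rho$ for a good pair. By Hoeffding's inequality, the pair is good at the next layer except with probability $2e^{-N\rho^2/25}$. Hence an independent pair from $\cP$ is good at all layers except with probability $2n^{-C_*}$.

\begin{lemma}\label{lem:psi}
For every $A$ there is $C'$ such that, if $C_*$ is large enough, the following holds for each $\ell$. There is a function $\psi(x)$, depending only on $\cP$ and $W_1,\dots,W_\ell$, with $|\psi|\le n^{C'}$ and $\E\Delta\le n^{-A}$, where
\[
\Delta=\sum_R\binom{n_\ell}{|R|}^{-1}\big(\E_x[\psi h_\ell^R]-\bm1_{R=\emptyset}\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $K$ be a large constant, and put
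\[
p_0(t)=\prod_{s=1}^K(1-t/s)=\sum_{j\le K}(-1)^j\binom tj .
\]

\emph{The input layer.} Let $p_1(t)=p_0(t)\prod_{s=0}^K(1-t/(d-s))$. Then $p_1(0)=1$. For the other integers $t\in[1,d]$, we have $p_1(t)=0$ if $t'\le K$, and $|p_1(t)|\le(t')^K$ always. Define
\[
\mathcal L\nu(x)=\tfrac12\sum_i\big(\nu(x)-\nu(x^{\oplus i})\big),
\]
where $x^{\oplus i}$ has bit $i$ flipped. This operator multiplies the moment $\sum_x\nu(x)x^R$ by $|R|$. Take $\psi=(p_1(\mathcal L)\cP)/\cP$. The numerator involves only points within Hamming distance $2K+1$ of $x$, so (R2) gives $|\psi|\le((d+1)n^B)^{2K+1}$. By Lemma \ref{lem:kraw} and (R1),
\[
\Delta=\sum_{t\ge1}p_1(t)^2\,\E\kappa_t(x\circ x')\le C\rho^{K/2}+d^{2K+1}n^{-C_*}.
\]
Choose $K$, and then $C_*$.

\emph{A hidden layer.} Let $D=n_{\ell-1}$ and let $J$ be a large constant. Let $Z$ be a sum of $D$ uniform signs. Their product $\chi$ is a function of $Z$. Split the values of $Z$ into four classes according to $(\sign Z,\chi)$. We define $\omega(Z)$ to vanish for $|Z|>\sqrt D$, and on the rest of each class $\mathcal C$ to be the polynomial of degree at most $J$ in $Z/\sqrt D$ that satisfies
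\[
\E[\omega(Z)\bm1_{\mathcal C}\,q(Z/\sqrt D)]=\tfrac14\E\,q(Z/\sqrt D)\qquad\text{whenever }\deg q\le J .
\]
By the local central limit theorem, the matrix of this linear system tends to half the Gaussian moment matrix on $[0,1]$ or $[-1,0]$. That matrix is nonsingular, so $\omega$ exists and $|\omega|\le C$. Both $\vartheta_1=\omega-1$ and $\vartheta_2=\omega\cdot\sign$ are orthogonal to all such $q$ and $\chi q$. They therefore have no Fourier weight at levels with $t'\le J$.

Let $Z_i=(W_\ell h_{\ell-1})_i$, and set
\[
\psi=\sum_{I\subseteq[N],\,|I|\le K}\ \prod_{i\in I}\vartheta_1(Z_i).
\]
In $\psi h_\ell^R$, substitute $\vartheta_1\cdot\sign=\vartheta_2-\sign$ for each $i\in I\cap R$. The result is $p_0(|R|)h_\ell^R$ plus at most $(2N+1)^K$ further terms. Each further term is a bounded product of functions of distinct rows of $W_\ell$, and has a factor $\vartheta_1$ or $\vartheta_2$.

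Write the square of the $x$-average of such a term as an average over a pair $x,x'$, and integrate the rows independently. By (\ref{kernel}) and Lemma \ref{lem:kraw}, its expectation is at most $C(\rho^{J/2}+n^{-C_*})$. In the same way, $\E(\E_xh_\ell^R)^2\le\rho^{|R|}+2n^{-C_*}$. Thus
\[
\E\Delta\le2\sum_{K<t\le N}t^{2K}\big(\rho^t+2n^{-C_*}\big)+CN^{2K+1}\big(\rho^{J/2}+n^{-C_*}\big).
\]
Choose $K$, then $J$, and then $C_*$.
\end{proof}

Evaluating $Q$ at $\lambda_s=\psi(x_s)/m$ gives
\[
\E\min Q\le\E\Delta+(n_\ell+2)n^{2C'}/m,
\]
which can be made smaller than any fixed power of $1/n$. The estimation error in the theorem equals
\[
\sum_R\hat f_\ell(R\triangle S)\Big(\sum_s\lambda_sh_{\ell,s}^R-\bm1_{R=\emptyset}\Big)+\sum_s\lambda_se_sh_{\ell,s}^S .
\]
The function $f_\ell$ is independent of the inputs and of the first $\ell$ layers, which determine $\lambda$. Consecutive binomial coefficients differ by a factor of at most $n_\ell$. By (\ref{second}), the mean squared error is therefore at most $(n_\ell^{3k}+n^B)\,\E\min Q$. \qed

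\section*{Proof for Theorem \ref{thm:layer}}
Put $\delta=n^{-1/2}$. We first discard the large diagrams, then find the structure of the remaining tensor, and finally analyze the four steps.

\subsection*{Thin diagrams}
Majority has noticeable Fourier weight on nearly full sets, so we redraw these sets. Add a node $*$ to each layer. The weight from a neuron to the $*$ below it is the product of the neuron's $D$ incoming weights. Any $D$ of these $D+1$ weights are independent. Replace each child set of size greater than $(D+1)/2$ by its complement together with $*$. This preserves $W^G$, and a node with $t$ redrawn edges has coefficient $\pm\mu_{D,t}$. The sets $S_\ell$ keep their meaning. From now on, edges are the redrawn edges.

Let $p(v)$ be the number of edges from $v$ to the layer above. The \emph{excess} of a vertex of $G$ below the root is $p(v)-1$, or $p(v)$ if $v=*$. A vertex \emph{branches} if it has more than one child. If the $*$ of layer $\ell-1$ has even $p$, counting edges gives
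\begin{equation}\label{growth}
|S_{\ell-1}|\ge|S_\ell|+2\,\#\{\text{branching vertices in layer }\ell\}-2\,(\text{total excess in layer }\ell-1).
\end{equation}
A diagram is \emph{thin} if it has at most $K$ edges between any two consecutive layers. In a thin diagram with $|S_0|=3k$, every $*$ has even $p$, since otherwise some $|S_\ell|\ge n-K$.

\begin{lemma}\label{lem:thin}
(a) For fixed $K$, any $S_\ell$ and any set $S$, with $D=n_{\ell-1}$,
\[
{\Pr}_G(\text{more than $K$ edges descend from layer $\ell$, and }S_{\ell-1}=S\mid S_\ell)\le CD^{-K/2}.
\]
(b) Under (\ref{sizes}), $\Pr_G(G\text{ is not thin},\ |S_0|=3k)\le n^{-K/10}$ for every large constant $K$.
\end{lemma}
\begin{proof}
(a) Order $S_\ell$, and let $i\le K+1$ be the position at which the running count of edges first exceeds $K$. Fix $i$ and condition on the later choices. This prescribes the symmetric difference of the first $i$ original child sets. If node $i$ has more than $K$ edges, its choice is determined by the earlier ones and has probability at most $\binom DK^{-1}$. Otherwise the first $i$ nodes have $e\in(K,2K]$ edges in total, and there are at most two possibilities for the set of nodes they hit an odd number of times. Every other node they hit is hit at least twice. So there are at most $CD^{e/2}$ choices, each of probability at most $CD^{-e}$.

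(b) Let $\ell$ be the lowest layer from which more than $K$ edges descend. By (a), the case $|S_{\ell-1}|\le K/4$ has probability at most $Cn^{-K/4}$. Otherwise condition on $S_{\ell-1}$. The part below it is thin. By (\ref{growth}), it has total excess $e\ge K/8-3k/2$ and at most $e+3k/2$ branching vertices. Outside $O(e+1)$ layers it consists of parallel paths. It therefore has $(C\log n)^{O(e+1)}$ possible isomorphism types, each of total probability at most $C^{e+1}n^{-e}$. Sum over $e$ and $\ell$.
\end{proof}

Fix $K$ large. By (\ref{expand}), Lemma \ref{lem:thin} and Markov's inequality, the thin part of $T$ is within $n^{-3B}$ of $T$ with probability at least $1-n^{-2}$. Until the analysis of the algorithm, $H$ denotes this thin part multiplied by $\sqrt N/\Lambda$.

Let $n_v$ be the width of the layer of $v$. A thin diagram satisfies
\[
\mu(G)=\Lambda\,\gamma(G)\prod_vn_v^{-p(v)/2},
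\]
where $\gamma(G)$ depends only on its isomorphism type. Since $\sigma_D\le1$ and every $S_\ell$ is nonempty, $|\gamma(G)|$ is at most $C$ raised to the number of branching vertices.

\subsection*{A norm bound}
A \emph{shape} is a layered multigraph with a bounded number of vertices and edges per layer. Some vertices are \emph{pinned} to given nodes. These always include the root and the $*$ nodes, if present. The other vertices are \emph{free}. Given tuples $U,V$ of free vertices, define a matrix by
\[
M[\bm i,\bm j]=\prod_vn_v^{-p(v)/2}\sum W^{\text{edges}} .
\]
The sum is over injective, layer-preserving placements of the free vertices on ordinary nodes, avoiding the pinned ones, that send $U$ to $\bm i$ and $V$ to $\bm j$. The count $p(v)$ includes multiplicity.

Edges of even multiplicity \emph{cancel}. A free vertex outside $U\cup V$ is \emph{idle} if all its edges cancel. It is \emph{plain} if it has exactly one uncancelled edge going up and one going down. Let $b$ be the number of layers containing a vertex that is neither idle nor plain. Let $\varphi(v)$ and $\iota(v)$ be the indicators of being free and idle. A \emph{separator} is a set of free vertices that meets every $U$--$V$ path made of free vertices and uncancelled edges. Let $\sep$ be the least value of $\prod n_v$ over separators.

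The next lemma is the graph matrix bound of Ahn, Medarametla and Potechin \cite{amp}. We follow their argument, but count more carefully so that long paths cost nothing.

\begin{lemma}\label{lem:norm}
For every $\epsilon>0$ and $q\ge1$ there is $C$ such that
\[
\big(\E\|M\|^{2q}\big)^{1/2q}\le C^{b+1}n^\epsilon\Big(\frac1{\sep}\prod_vn_v^{\varphi(v)+\iota(v)-p(v)}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We may take $q$ to be a large integer. Each idle vertex contributes a scalar factor of at most $n_v$, so remove the idle vertices and the cancelled edges. Expand $\E\operatorname{tr}(MM^T)^q$ over $2q$ placements, in which consecutive ones agree alternately on $V$ and $U$. A term is nonzero only if every edge is used an even number of times. Then each unpinned node $z$ that is used lies in $m_z\ge2$ placements.

Consider a placement other than the first and the last. Each of its edges occurs in an earlier or a later placement. One of its two boundary tuples occurs earlier and the other later. Hence its vertices that occur both earlier and later form a separator, and $\prod_zn_z^{m_z-2}\ge\sep^{2q-2}$. This product is also at least $n^t$, where $t$ is the number of layers containing a node with $m_z>2$. So a given pattern of coincidences among the placements has at most
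\[
\prod_zn_z\le\prod_{v\text{ free}}n_v^q\cdot\max(\sep^{2q-2},n^t)^{-1/2}
\]
realizations.

Outside $t+b$ layers, the pattern pairs up plain vertices, and paired vertices must have the same parent node. Thus one layer determines the pattern along a whole run of such layers. There are consequently at most $C^{b+1}(C\log n)^t$ patterns for each $t$. Since $\sep\le n^{O(1)}$, summing over $t$ gives at most $C^{b+1}(\log n)^C\sep^{1-q}\prod_{v\text{ free}}n_v^q$. Restore the normalization and take the $2q$th root.
\end{proof}

Write $X\prec Y$ if, for every fixed $q$ and $\epsilon>0$, the $L^q$ norm of $X$ is at most $n^\epsilon Y$ for large $n$. This relation survives maxima over polynomially many choices of pinned nodes.

Products and contractions of these matrices are sums over \emph{overlays}, in which vertices of different factors are identified. Call a vertex \emph{costly} if it is a $*$, or if it is free and $p(v)\ge2+\iota(v)$. A costly vertex contributes a factor of at most $n_v^{-1/2}$ in Lemma \ref{lem:norm}.

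We use only thin diagrams with $|S_0|=3k$, trees with boundedly many leaves, and overlays of boundedly many of these. If such a shape has $c$ costly vertices, then outside $O(c+1)$ layers it consists of parallel paths, each single or exactly doubled. So $b=O(c+1)$, and there are $(C\log n)^{O(c+1)}$ such shapes. Those with $c$ above a suitable constant are negligible in total, and only $(\log n)^{O(1)}$ shapes remain. It therefore suffices to bound one shape at a time.

\subsection*{The structure of the tensor}
A \emph{branch} $\beta$ is a descending tree with $k$ ordered leaves in the input layer and one marked hidden vertex, in which every hidden vertex has an odd number of children. It is \emph{lower} if it starts at the marked vertex. It is \emph{upper} if it starts at the root, which has one child.

Let $b_j^\beta\in\R^{d^k}$ be the vector of this shape, indexed by the leaves, with the marked vertex pinned at the neuron $j$. For upper branches we multiply it by $\sqrt N$. There are $(\log n)^{O(1)}$ branches. A branch is a \emph{star} if only its marked vertex branches. Let $s_j$ be the vector of the lower star. For $j$ in layer $\ell$, let $u_j$ be the corresponding row of $W_\ell\cdots W_1/\sqrt{n_{\ell-1}\cdots n_0}$.

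A \emph{flattening} of $H$ is the matrix with one group of indices as rows and the other two as columns.

\begin{lemma}\label{lem:struct}
\begin{itemize}
\item[(a)] Each flattening of $H$ has norm $\prec1$. If one index is fixed to a value $a$, the norm is $\prec d^{-1/2}$.
\item[(b)] For each $\beta$, the matrix with columns $b_j^\beta$ has norm $\prec1$. For $i\ne j$, we have $|\ip{b_j^\beta}{b_i^{\beta'}}|\prec\delta$.
\item[(c)] There are bounded coefficients, symmetric in the three branches, such that
\begin{equation}\label{decomp}
H=\sum_j\sum_{\beta_1,\beta_2,\beta_3}\gamma_{\beta_1\beta_2\beta_3}\,b_j^{\beta_1}\otimes b_j^{\beta_2}\otimes b_j^{\beta_3}+\mathcal E .
\end{equation}
Exactly one branch in each term is upper, and the supremum of $|\mathcal E|$ over triples of unit vectors is $\prec\delta$.
\item[(d)] If $\beta$ is not a star, the supremum of $|\ip{b_j^\beta}{v_1\otimes\dots\otimes v_k}|$ over unit vectors is $\prec\delta$. The upper star is $s_j$ times a scalar of size $\prec1$. Moreover, $\|s_j-u_j^{\otimes k}\|\prec\delta$ and $|\,\|u_j\|^2-1|\prec\delta$.
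\end{itemize}
\end{lemma}
\begin{proof}
(a) In a diagram, the nodes of $S_1,\dots,S_L$ are connected to one another through their parents, and each of the $3k$ leaves is adjacent to one of them. So a separator contains a hidden vertex or all free leaves of one side. Since $d^{k-1}\ge Nn$, we get $\sep\ge N$, which offsets the factor $\sqrt N$ in $H$. Pinning a leaf contributes $d^{-1/2}$.

(b) A separator between the leaves and the marked vertex also has weight at least $N$. This offsets the factor $\sqrt N$, which for a lower branch comes from $p(j)=0$.

In the inner product, the two trees share all their leaves. If $j$ lies in the second tree, or $i$ in the first, we gain $N^{-1/2}$. Otherwise, suppose no vertex is costly. Then every shared vertex other than the root is idle, so its neighbors are shared too. Starting from a leaf, we conclude that $j$ is shared, a contradiction.

(c) A diagram that is not a tree has a costly vertex, and contributes $\prec\delta$ by the proof of (a). So does a tree for which some flattening has no separator consisting of one hidden vertex, since then $\sep\ge Nn$.

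In a remaining tree, choose such a separating vertex for each of the three flattenings, and let $j$ be their median in the tree. No component of $G-j$ contains leaves of two groups, for it would then contain two of the chosen vertices. Only one vertex has this property, since any other vertex leaves two groups connected through $j$. The tree is thus a union of three branches that meet only at $j$. The component containing the root determines which branch is upper. If that component has no leaves, we assign it to each group with weight $1/3$. The marked vertex has an odd number of children in each branch, because $k$ is odd and each child carries an odd number of leaves. Conversely, every such union is a diagram.

It remains to bound the overlays in (\ref{decomp}) that share a vertex other than $j$. The lowest such vertex is costly. Walking from any leaf towards $j$ in its own tree, the first shared vertex is either $j$ or costly, and it is reached along uncancelled edges. We need a flattening in which $\sep\prod_{v\text{ costly}}n_v\ge Nn$. There are three cases.
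\begin{itemize}
\item There are at least two costly vertices, and one of them is hidden. The bound is immediate.
\item The only costly vertex is a hidden vertex $z$. Each of the three groups is connected to $j$ or to $z$, so two groups are connected to each other. A flattening that splits them has $\sep\ge n$.
\item All costly vertices are leaves. Every other leaf is then connected to $j$. A separator contains a hidden vertex, which gives $Nd$, or all non-costly leaves of one side, which gives $d^k$.
\end{itemize}

(d) If $\beta$ is not a star, two of its leaves are connected by a path that avoids $j$ and the root. Placing them on opposite sides gives $\sep\ge n$. The upper star factors into $s_j$ and $\sqrt N$ times a normalized sum over paths from the root to $j$, and the latter factor is $\prec1$. The tensor $u_j^{\otimes k}-s_j$ is a sum over $k$ paths from $j$ that meet again, and their lowest shared vertex is costly. Finally, $\|u_j\|^2$ is a sum over two paths from $j$ to a common leaf. Identical paths contribute exactly $1$, and all other overlays have a costly vertex.
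\end{proof}

The next lemma shows that every first-layer neuron is visible, and that each of its bits can be read.

\begin{lemma}\label{lem:bits}
There is a constant $c_0>0$ such that the following hold with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(a)] Let $i$ be any first-layer neuron, with weight vector $w$, and put $\zeta_i=H(s_i,s_i,\cdot)$. Then $\|\zeta_i\|\ge c_0$, and $w_aw_{a'}\ip{\zeta_i[a]}{\zeta_i[a']}\ge c_0/d$ for all $a\ne a'$. If $L\ge2$, the distance from $\zeta_i$ to the line through $s_i$ is at least $c_0$.
\item[(b)] Every hidden neuron $j$ outside the first layer has $\|u_j\|_1\le0.85\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Overlay a diagram $G$ with two stars pinned at $i$, and apply Lemma \ref{lem:norm} with $\sep=1$. If $i\notin G$, all $2k$ contracted leaves are costly. If $i\in G$, pinning it offsets the factor $\sqrt N$, and any costly vertex gains a further $\delta$. The remaining terms are the trees in which all contracted leaves are children of $i$. Hence
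\[
\zeta_i=\sum_{\beta\text{ upper}}\gamma_\beta b_i^\beta+\xi,\qquad\|\xi\|\prec\delta,\qquad\|\xi[a]\|\prec\delta d^{-1/2},
\]
with bounded deterministic coefficients $\gamma_\beta$. If $L=1$, the only upper branch has vector $\pm s_i$. Its coefficient has a nonzero limit, and the claims follow.

Let $L\ge2$. Let $\beta_0$ be the upper branch in which the first $k-2$ leaves are children of $i$, and the parent of $i$ has two more children, each carrying one leaf. By the formula for $\mu_{D,t}$, the coefficient $\gamma_{\beta_0}$ has a nonzero limit. After $i$ and the root are deleted, every component of $\beta_0$ contains a leaf. In an overlay without costly vertices, idleness spreads from the leaves through these components, and the two trees coincide. Therefore, for upper $\beta$,
\begin{equation}\label{test}
\big|\ip{b_i^{\beta_0}}{b_i^\beta}-\bm1_{\beta=\beta_0}\big|\prec\delta .
\end{equation}
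Also $|\ip{b_i^{\beta_0}}{s_i}|\prec\delta$ by Lemma \ref{lem:struct}(d). Testing $\zeta_i$ against $b_i^{\beta_0}$ proves the claims on the norm and the distance.

Now define $[y,z]=d\,w_aw_{a'}\ip{y[a]}{z[a']}$. Suppose the first leaf of an upper branch $\beta$ is not a child of $i$. The leaves that are not children of $i$ lie in one component and are even in number, so this component contains a second leaf. Without a costly vertex, idleness would spread from that leaf to the parent of the first leaf. This is impossible, because the pinned first leaf does not belong to the other tree. So every term of $[\zeta_i,\zeta_i]$ that involves such a branch is $\prec\delta$.

For the other branches, the entries of $w_ab_i^\beta[a]$ and $w_{a'}b_i^\beta[a']$ agree on tuples that avoid $a$ and $a'$, and only these tuples contribute. Thus $[\cdot,\cdot]$ is symmetric and positive semidefinite on their span. The proof of (\ref{test}) applies to this form as well. Cauchy--Schwarz then gives $[\zeta_i,\zeta_i]\ge\gamma_{\beta_0}^2-o(1)$.

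(b) Write $u_j=W_1^Tu'/\sqrt d$, where $u'$ is independent of $W_1$. As in Lemma \ref{lem:struct}(d), $|\,\|u'\|^2-1|\prec\delta$, and Lemma \ref{lem:norm} gives $\|u'\|_\infty\prec N^{-1/2}$. Given $u'$, the coordinates of $\sqrt d\,u_j$ are independent and subgaussian. By the central limit theorem, their absolute values have mean $\sqrt{2/\pi}+o(1)<0.8$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\subsection*{Analysis of the four steps}
Fix a small $\epsilon>0$. With probability at least $1-1/n$, the truncation bound and Lemma \ref{lem:bits} hold, and all bounds of Lemma \ref{lem:struct} hold with a factor $n^\epsilon$. Work on this event, and let $\tO(\cdot)$ hide factors $n^{O(\epsilon)}$. The form used by the algorithm differs from the thin form by at most $\delta d^{-1/2}$ in Frobenius norm. All conclusions therefore hold for it too, after decreasing $c_0$, and we call it $H$ again.

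We use the following consequence of Lemma \ref{lem:struct}(b) and Cauchy--Schwarz. If $z,z'$ have norm $\tO(1)$ and $\max_j|c_j|=\tO(\delta)$, then
\begin{equation}\label{cs}
\sum_jc_j\ip{b_j^\beta}z\ip{b_j^{\beta'}}{z'}=\tO(\delta).
\end{equation}

\emph{The local form.} Fix a first-layer neuron $i$. Its only lower branch is the star, so the term $j=i$ of (\ref{decomp}) is
\[
H^i=s_i\otimes s_i\otimes r+s_i\otimes r\otimes s_i+r\otimes s_i\otimes s_i,
\]
where $r$ is a combination of upper branch vectors. Let $E=\operatorname{span}(s_i,r)$ and $\bar s=s_i/\|s_i\|$. By (\ref{cs}), $\zeta_i=H^i(s_i,s_i,\cdot)+\tO(\delta)$. Lemma \ref{lem:bits}(a) then gives a unit vector $z_0\in E$ with
\[
H^i(z_0)=\varrho\,\bar s\bar s^T,\qquad\varrho\ge c_0/2 .
\]
For $L\ge2$, $z_0$ is the normalized component of $r$ orthogonal to $\bar s$. For $L=1$, $E$ is a line and $z_0=\pm\bar s$. In both cases, each unit $z\in E$ is a combination of branch vectors at $i$ with coefficients $\tO(1)$. By (\ref{cs}) and Lemma \ref{lem:struct},
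\begin{equation}\label{local}
\|H(z)-H^i(z)\|=\tO(\delta),\qquad\|H(z)\|_F=\tO(1).
\end{equation}

\emph{Step 1.} The operator $\cK_M$ is self-adjoint. Lemma \ref{lem:struct}(a) says that $\|\sum_\alpha H_\alpha^2\|=\tO(1)$. Applying Cauchy--Schwarz to $\sum M_{\alpha\alpha'}\ip{H_\alpha Y'}{YH_{\alpha'}}$ gives $\|\cK_M\|=\tO(\|M\|)$. For unit $z,z'\in E$,
\begin{equation}\label{block}
\cK_M(zz'^T)=H(z)MH(z')=H^i(z)MH^i(z')+\tO(\delta\|M\|)
\end{equation}
in Frobenius norm. Indeed, by (\ref{local}) each error term has one outer factor of operator norm $\tO(\delta)$ and one of Frobenius norm $\tO(1)$.

Split a Gaussian vector as $g=g_E+g'$, with $g_E\in E$ and $g'\perp E$. For symmetric matrices $A_\alpha$ of size $D$ and independent standard Gaussians $g_\alpha$, we have \cite{tropp}
\[
\Pr\Big(\big\|\textstyle\sum g_\alpha A_\alpha\big\|\ge t\Big)\le2D\exp\Big(-t^2\big/\big(2\|\textstyle\sum A_\alpha^2\|\big)\Big).
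\]
Thus $\|H(g')\|=\tO(1)$ with probability $1-o(1)$. By (\ref{local}), the compression of $H(g')$ to $E$ has Gaussian entries of standard deviation $\tO(\delta)$. So with probability $1-o(1)$, (\ref{block}) shows that $\cK_{H(g')}$ has norm $\tO(\delta)$ on $E\otimes E$. It is then within $\tO(\delta)$ of its compression $\cK'$ to $(E\otimes E)^\perp$.

Call a draw $(g,\theta)$ \emph{lucky} if $g_E$ is within $\delta$ of $\theta z_0/(\varrho\|H^i(\bar s)\|^2)$. This point is bounded, because $\|H^i(\bar s)\|\ge\varrho$. For every value of $(g',\theta)$, the draw is therefore lucky with conditional probability at least $n^{-2}$. For a lucky draw, (\ref{local}) yields
\[
\cK_{H(g)}=(\theta\cK_0)\oplus\cK'+\tO(\delta),\qquad\cK_0=\frac{H^i(\bar s)\otimes H^i(\bar s)}{\|H^i(\bar s)\|^2}.
\]
The fixed operator $\cK_0$ acts on $E\otimes E$ and has the eigenvalue $1$.

The map $X\mapsto(I+X^2)^{-1}$ is $1$-Lipschitz on symmetric matrices, since it is the imaginary part of the resolvent at $\sqrt{-1}$. If all $\tau$ draws are lucky, then $F=F_0\oplus F'+\tO(n^{-0.4})$. Here $F_0$ and $F'$ are the products formed from the $\theta_t\cK_0$ and the $\cK'_t$. We have $\|F_0\|=1$, because each factor is a contraction that fixes the eigenvectors of $\cK_0$ with eigenvalue $1$.

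The product $F'$ depends only on the $g'_t$ and $\theta_t$. For every real $x$,
\[
\int_0^1\big(1+n^{0.2}(x-\theta)^2\big)^{-2}d\theta\le2n^{-0.1}.
\]
Integrating the shifts one at a time gives $\E\|F'\|_F^2\le d^{2k}(2n^{-0.1})^\tau\le n^{-3}$. Hence $\|F'\|\le1/n$ with probability $1-o(1)$.

Altogether, with probability at least $n^{-2\tau}/2$, the top left singular vector of $F$ is within $\tO(n^{-0.4})$ of $E\otimes E$. Matrices in that space have rank at most two, so $z$ is within $\tO(n^{-0.4})$ of $E$. Except with probability $Ne^{-n/2}$, this happens for every $i$ in some repetition.

\emph{Step 2.} Let $z_E\in E$ be a unit vector within $\tO(n^{-0.4})$ of $z$, and let $\Pi$ project onto the chosen plane. Since $H^i(z_E)$ has rank at most two, (\ref{local}) gives $\|(I-\Pi)H^i(z_E)\|=\tO(n^{-0.4})$. Put $c=\ip{z_E}{\bar s}$. If $|c|\ge n^{-0.2}$, use $H^i(z_E)z_0=\varrho c\bar s$. Otherwise use $H^i(z_E)\bar s=\pm\varrho\bar s+\tO(n^{-0.2})$. In both cases $\bar s$ is within $\tO(n^{-0.2})$ of the plane. As $\bar s=u_i^{\otimes k}+\tO(\delta)$, some candidate is within $\tO(n^{-0.2})$ of $\pm u_i$.

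\emph{Step 3.} Let $v$ be any unit vector and put $\alpha_j=\ip{s_j}{v^{\otimes k}}$. Then $\sum_j\alpha_j^2=\tO(1)$. By Lemma \ref{lem:struct}(d) and (\ref{cs}), only the terms of (\ref{decomp}) in which $\beta_1$ and $\beta_2$ are stars matter for $\Gamma(v)$. So, for unit $v'$,
\begin{equation}\label{gamma}
\Gamma(v)^Tv'=\sum_j\ip{s_j}{v'\otimes v^{\otimes(k-1)}}\,\alpha_j\,t_j+\tO(\delta),
\end{equation}
where $t_j$ is a fixed combination of branch vectors at $j$ with coefficients $\tO(1)$. In particular $\ip{t_j}{t_l}=\tO(\delta)$ for $j\ne l$.

For a first-layer neuron $i$, (\ref{gamma}) gives $\Gamma(u_i)=u_it_i^T+\tO(\delta)$, and hence $t_i=\zeta_i+\tO(\delta)$. Also $\|u_i\|_1=\sqrt d$. So the candidate found in Step 2 is accepted.

Conversely, suppose $v$ is accepted. The first condition and (\ref{gamma}) with $v'=v$ give
\[
n^{-0.02}\le\sum_j\alpha_j^4\|t_j\|^2+\tO(\delta).
\]
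So some $j$ has $|\alpha_j|\,\|t_j\|\ge n^{-0.01-O(\epsilon)}$. Both factors are $\tO(1)$ and $\alpha_j=\ip{u_j}v^k+\tO(\delta)$. Therefore $\|t_j\|$ and $|\ip{u_j}v|^{k-1}$ are also at least $n^{-0.01-O(\epsilon)}$. By (\ref{gamma}) and (\ref{cs}),
\[
\Gamma(v)t_j=\alpha_j\|t_j\|^2\ip{u_j}v^{k-1}u_j+\tO(\delta).
\]
The second condition now forces $v=\pm u_j+\tO(n^{-0.16})$. By the third condition and Lemma \ref{lem:bits}(b), $j$ is in the first layer.

\emph{Step 4.} For an accepted $v$ near $\pm u_i$, Lemma \ref{lem:struct}(a) gives, for every $a$,
\[
\|\zeta[a]-\zeta_i[a]\|=\tO(n^{-0.16}d^{-1/2}),\qquad\|\zeta_i[a]\|=\tO(d^{-1/2}).
\]
By Lemma \ref{lem:bits}(a), $\sign\ip{\zeta[1]}{\zeta[a]}=w_1w_a$ for every $a$. Thus every output is a row of $W_1$ up to sign, and every row occurs. No two rows agree up to sign, by Lemma \ref{lem:struct}(b). \qed

\section*{Proof for Theorem \ref{thm:main}}
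Apply Theorem \ref{thm:rew} with $A$ large. By Markov's inequality, with probability at least $1-1/n$, the estimates formed from the true layers have Frobenius error below $n^{-3B^2}$, for all $\ell$ and all orders up to $3k$.

Suppose the first $\ell<L$ layers have been recovered. We then know $h_\ell$ up to a signed permutation of its coordinates. For $\ell\ge1$, compose it with a fresh uniform signed permutation, which makes the overall permutation independent of the weights. The objective (\ref{Q}) is invariant under signed permutations. So we obtain the Fourier tensor of $f_\ell$ in the new coordinates with the same accuracy.

In these coordinates $f_\ell$ is a uniformly random network that satisfies (\ref{sizes}), with $N$ in place of $n$ if $\ell\ge1$. Theorem \ref{thm:layer} allows an arbitrary error of this size, and recovers layer $\ell+1$ except with probability $2/n$. After $L$ rounds, the signs of the estimated coefficients $\hat f_L(\{j\})$ give $w_{\rm out}$. The total failure probability is at most $(2L+1)/n$. \qed

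\section*{Proof for Theorem \ref{thm:sq}}
Run the diagram process from an arbitrary set $S_L$. Put $\Phi(S)=N^{-|S|/8}$ for $S\ne\emptyset$, and $\Phi(\emptyset)=0$. Fix $K$ and consider one step between hidden layers.

Outcomes with more than $K$ edges, or with odd $p(*)$, contribute at most $2N^{-K/32}$ to the mean of $\Phi(S_{\ell-1})$, by Lemma \ref{lem:thin}(a). Among the other outcomes, total excess $e\ge1$ has probability at most $CN^{-e}$, and multiplies $\Phi$ by at most $N^{e/4}$, by (\ref{growth}). With no excess, either every node picks one child, which has probability at most $0.65$ when $S_\ell\ne\emptyset$, or $\Phi$ is multiplied by at most $N^{-1/4}$. Hence
\[
\E[\Phi(S_{\ell-1})\mid S_\ell]\le0.7\,\Phi(S_\ell)+2N^{-K/32}.
\]
Since $K$ is arbitrary and $L/\log n\to\infty$, we get $\Pr_G(1\le|S_1|\le K')=n^{-\omega(1)}$ for every fixed $K'$. Lemma \ref{lem:thin}(a) at the last step then gives $\max_{S\ne\emptyset}\Pr_G(S_0=S)=n^{-\omega(1)}$, uniformly in $S_L$.

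For each of the $N+1$ possible labels $y$, let $I_y(x)=\bm1_{f(x)=y}$. Expand $I_y$ in the characters of $w_{\rm out}\circ h_L$ and argue as in (\ref{expand}). This gives $\E\hat I_y(S)^2=n^{-\omega(1)}$ for all $S\ne\emptyset$.

With $\phi_y=\phi(\cdot,y)$, a query has the value $\sum_y\sum_S\hat\phi_y(S)\hat I_y(S)$. Answer it with the part $S=\emptyset$, which depends only on the law of the label. Now compose the network with an independent uniform signed permutation of its inputs. This changes neither the law of the network nor these answers, so the queries and the output are independent of the permutation. By Cauchy--Schwarz and Parseval's identity, the mean square of the omitted part over the permutation is at most
\[
(N+1)\sum_y\sum_{S\ne\emptyset}\binom d{|S|}^{-1}\hat I_y(S)^2 .
\]
Its expectation is $n^{-\omega(1)}$. So all these answers are valid with probability $1-o(1)$, and in the remaining cases we answer truthfully. Given the output of the run with these answers, the first row of the permuted $W_1$ is uniform on the cube. It equals one of the $N$ output rows up to sign with probability at most $2N2^{-d}$. \qed

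\end{document}
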